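# MINIMAX LINEWISE RECONSTRUCTION OF FAINT EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of Hölder smoothness $\gamma>1$ is observed on $N$ randomly shifted lines of $N$ pixels, in Gaussian noise of known level $\sigma$, $1\le\sigma\le N$. Each line is read once and reduced to $b$ bits. The lines are read in a fixed number of passes, and a pass may use the bits kept in earlier passes. The shifts and any randomization are known to the estimator. We find the order of the minimax risk, in the measure of symmetric difference, uniformly in $\sigma$ and $b$. In particular, for $\sigma^2\le N^{1-1/\gamma}$ a single pass attains the full-data rate if and only if $b$ is at least of order $\sigma^2$. We also show that the linewise maximum likelihood estimators give the same rate as a single pass with $1+\log\min(\sigma^2,N^2/\sigma^2)$ optimally chosen bits.

AMS Subject Classification: 62G05, 62C20.

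Key words and phrases: edge estimation, linewise algorithm, change-point problem, minimax rate of convergence, communication constraints.

## 1. Introduction

Images are often processed line by line. Each line is reduced to a short summary, and the edge is then recovered from the summaries. The accuracy attainable without such a reduction is well understood (Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)). With $n=N^2$ suitably placed pixels and a fixed noise level, an edge of smoothness $\gamma$ can be estimated at the rate $n^{-\gamma/(\gamma+1)}$.

Korostelev and Tsybakov (1992), referred to below as KT, showed that two numbers per line preserve this rate. These are a change-point estimator and the value of one further pixel. They normalize the noise level $\sigma$ to one, which is harmless when it is fixed. For a faint edge, however, $\sigma$ is large, and a single line locates the edge only to within about $\sigma^2$ pixels. We ask how much of each line must be kept in that case, and how much is kept by the change-point estimator.

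Nonparametric estimation from short messages has been studied by Zhu and Lafferty (2018), Szabó and van Zanten (2020) and Zaman and Szabó (2022), among others, for smooth signals and densities. Han, Özgür and Weissman (2018) and Barnes, Han and Özgür (2020) bound the information in $b$ bits by means of the geometry of the score at a given parameter value. For a scalar change-point such a local bound shows no loss at all. Interaction between messages helps in sparse mean estimation (Acharya, Canonne, Sun and Tyagi (2022)), while it does not improve the order in one-bit estimation of a scalar mean under moment conditions (Miao (2026), Lau and Scarlett (2026)). Korostelev (1999), Lan, Banerjee and Michailidis (2009) and Horev et al. (2015) treat edges and change-points with a limited number of observations rather than bits. We know of no earlier rates for linewise processing with growing noise.

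Our main result, Theorem 4.2, gives the minimax rate for $b$ bits per line and any fixed number of passes, for all $1\le\sigma\le N$ and with no logarithmic gap. For one pass and $\sigma^2\le N$ the rate is

$$\max\left\{\Big(\frac{\sigma^2}{n}\Big)^{\frac{\gamma}{\gamma+1}},\ \min\left[\Big(\frac{\sigma^4}{bn}\Big)^{\frac{\gamma}{\gamma+1}},\Big(\frac{\sigma^4}{bn^{3/2}}\Big)^{\frac{\gamma}{2\gamma+1}}\right]\right\}.\tag{1.1}$$

The first term is the full-data rate. The lower bound rests on an inequality which limits the total information that one message can carry about all positions of a change-point (Lemma 4.1).

Theorem 3.3 gives the best rate available from the linewise maximum likelihood estimators (MLEs). It implies that neither these estimators nor the pairs used in KT attain the full-data rate when $\sigma\to\infty$ and $\sigma/N\to0$.

## 2. Edge Estimation with Large Noise

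Fix $\gamma>1$, $L>0$ and $0<h<1/2$, and let $k$ be the largest integer below $\gamma$. Let $\Sigma$ be the class of functions $g:[0,1]\to(h,1-h)$ with $|g^{(k)}(x)-g^{(k)}(x')|\le L|x-x'|^{\gamma-k}$. The image is $G=\{(x,y)\in[0,1]^2:y\le g(x)\}$.

We use the design of KT. With $x_i=i/N$ and $n=N^2$, the observations are

$$Y_{ij}=\mathbf 1\{j/N-\eta_i\le g(x_i)\}+\sigma\xi_{ij},\qquad i,j=1,\dots,N.\tag{2.1}$$

The shifts $\eta_i$ are uniform on $[0,1/N]$, the $\xi_{ij}$ are standard Gaussian, and all these variables are independent. The shifts and the parameters $\sigma,\gamma,L,h$ are known. The maximal risk of an estimator $\hat G$ is $\sup_{g\in\Sigma}E_g\,\mathrm{mes}(G\triangle\hat G)$.

A *linewise algorithm with $b$ bits and $r$ passes* works as follows. Its *transcript* initially consists of the shifts and of an auxiliary random element independent of the data. In each pass the algorithm chooses, as a function of the transcript, some lines not read before and a map $\mathbb R^N\to\{0,1\}^b$ for each of them. The resulting messages are added to the transcript. The estimator is a function of the final transcript. Denote by $\mathcal R(\sigma,b,r)$ the infimum of the maximal risk over these algorithms.

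The rates are defined by a recursion. Put

$$\rho=(\sigma^2/n)^{\gamma/(\gamma+1)},\qquad \Lambda=\min(\sigma^2,N),\qquad \psi_0=\Lambda/N,\qquad \psi_j=F(\psi_{j-1}),$$

where

$$F(\psi)=\max\left\{\rho,\ \min\left[\Big(\frac{\sigma^2\psi}{bN}\Big)^{\frac{\gamma}{\gamma+1}},\Big(\frac{\sigma^2\psi}{bn}\Big)^{\frac{\gamma}{2\gamma+1}}\right]\right\}.\tag{2.2}$$

This makes sense for all real $b\ge1$. Equivalently, $\varepsilon=F(\psi)$ is the unique solution of

$$\lambda\kappa\,\frac{N\varepsilon}{\sigma^2}=1,\qquad\text{where}\quad\lambda=N\varepsilon^{1/\gamma},\quad\kappa=\min\Big\{1,\frac{b\max(\varepsilon,1/N)}{\psi}\Big\}.\tag{2.3}$$

Here $\psi$ is the accuracy with which the edge can be located on a line before its message is formed, and $\lambda$ is the number of lines to be pooled. The factor $\kappa$ will turn out to be the fraction of information that survives.

For $1\le\sigma\le N$ we have $\psi_0\ge\rho$. By (2.3), $\rho\le F(\psi)\le\psi$ whenever $\psi\ge\rho$, so the $\psi_j$ are nonincreasing. Given $\psi\in[\rho,\psi_0]$ and $\varepsilon=F(\psi)$, we also write

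$$t=\lceil N\varepsilon\rceil,\qquad D=\psi/\varepsilon,\qquad\alpha=4(\gamma+1)/(\gamma-1).$$

Then $t\le2\Lambda$ and $\lambda\ge N^{(\gamma-1)/(\gamma+1)}$. If $\psi=\psi_0$ and $\sigma^2\le N$, then (2.3) gives $1=\lambda\kappa/D\ge\lambda/D^2$. If $\psi=\psi_0$ and $\sigma^2>N$, then $D=1/\varepsilon$. Since $1/\varepsilon\le N^2$, we conclude that

$$\text{for }\psi=\psi_0:\qquad D^\alpha\varepsilon\ge1,\qquad\text{and}\qquad D^\alpha\ge N^2\ \text{ if }\sigma^2\le N.\tag{2.4}$$

The letters $c,C$ denote positive constants depending only on $\gamma,L,h,r$, and $\asymp$ means equality up to such constants. We assume throughout that $N$ exceeds such a constant.

On a line with shift $\eta$ and edge height $y$, the pixels have mean one up to the *change-point* $\theta(y)=\lfloor N(y+\eta)\rfloor$ and mean zero after it. The distance $s=|\theta(y)-\theta(y')|$ satisfies

$$\lfloor N|y-y'|\rfloor\le s\le\lceil N|y-y'|\rceil,\qquad Es=N|y-y'|.\tag{2.5}$$

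We use the Hellinger distance, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation is at most $H$. The square $H^2$ is at most the Kullback divergence, is subadditive on products, and does not increase when the data are transformed. If a component of the data has the same law under $P$ and $Q$, then $H^2$ is the mean of its conditional values given that component. Finally, by the Cauchy–Schwarz inequality, any statistic $T$ satisfies

$$H^2(P,Q)\ge\frac{(E_PT-E_QT)^2}{2E_PT^2+2E_QT^2}.\tag{2.6}$$

## 3. Processing by Change-Point Estimators

Consider one line with change-point $\theta$ and $\sigma\ge1$. The MLE $\hat\theta$ maximizes $\sum_{j\le m}(Y_j-1/2)$ over $1\le m\le N-1$. Put $p_\theta(m)=P_\theta(\hat\theta=m)$. The naïve procedure of KT keeps from line $i$ only the height

$$y_i^*=(\hat\theta_i+1/2)/N-\eta_i .$$

Almost surely this number determines both $\hat\theta_i$ and $\eta_i$.

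On an infinite line, the rescaled error of $\hat\theta$ converges in law as $\sigma\to\infty$, and the limit density has a square-root cusp (Bhattacharya and Brockwell (1976), Yao (1987)). We need the effect of this cusp on Hellinger distances for finite $\sigma$ and $N$. Three classical facts will be used.

- Two events that are both increasing, or both decreasing, in independent variables are nonnegatively correlated (Harris (1960)).
- Marginals of log-concave functions are log-concave (Prékopa (1973)).
- A random walk with symmetric continuous steps is positive at times $1,\dots,j$ with probability $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ (Sparre Andersen; see Feller (1971), Ch. XII).

Let $V_l$, $V_0=0$, be a random walk with Gaussian steps of mean $-1/(2\sigma)$ and variance one. Put $u_M(x)=P(V_l<x,\ 1\le l\le M)$ and $x_+=\max(x,0)$.

**3.1. Lemma.** *Let $hN/8\le M\le N$ and $u=u_M$. Then*

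$$u(x)\asymp\min\{1,(1+x_+)/\sqrt\Lambda\},\qquad x\ge-2.\tag{3.1}$$

*Moreover, $u'(x)\le C/\sqrt\Lambda$ for $x\ge-1$, and $u'(x)\ge c/\sqrt\Lambda$ for $-1\le x\le6\sqrt\Lambda$.*

*Proof.* Write $V_l=W_l-l/(2\sigma)$ with a Brownian motion $W$. For $x\ge1$ this gives
$$u(x)\ge\max\{1-e^{-x/\sigma},\,P(|W_N|<x)\}.$$
For $-2\le x<1$ we have $u(x)\ge P(V_1<-3)u(1)$. This proves the lower bound in (3.1).

For the upper bound we may take $x\ge0$. Let $M'=\min(M,\lceil\Lambda\rceil)\asymp\Lambda$, and let $\nu$ be the first $l\ge1$ with $V_l\ge x$. With $f(v)=\sigma(1-e^{(v-x)/\sigma})$, the sequence $f(V_l)$ is a martingale and $f(0)\le x$. The overshoot $V_\nu-x$ is stochastically smaller than the modulus of a standard Gaussian variable, and $-f(V_\nu)\le e^{V_\nu-x}$. Optional stopping therefore gives
$$E[f(V_{M'});\,\nu>M']\le x+C.$$
On $\{\nu>M'\}$ we have $f(V_{M'})\ge0$, and $f(V_{M'})\ge\sqrt\Lambda/2$ if $V_{M'}\le-\sqrt\Lambda$. By Harris's inequality the last event has conditional probability at least $c$. Hence $u(x)\le P(\nu>M')\le C(1+x)/\sqrt\Lambda$.

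The function $u$ is smooth, and it is log-concave by Prékopa's theorem. For $x\ge-1$, its values at $x$ and $x-(1+x_+)/2$ have bounded ratio by (3.1). So $u'(x)/u(x)\le C/(1+x_+)$, which gives the upper bound on $u'$.

The lower bound on $u'$ follows in the same way if, for some constant $C_0$,
$$u\big(C_0(1+x_+)\big)\ge(1+c)u(x),\qquad-1\le x\le6\sqrt\Lambda .$$
If $1+x_+\le c_0\sqrt\Lambda$ with $c_0$ small enough, this follows from (3.1) for all large $C_0$. Otherwise we use the bounds
$$1-u(x)\ge P(V_{M'}\ge6\sqrt\Lambda)\ge c,\qquad1-u(z)\le\min\{e^{-z/\sigma},e^{-z^2/(2N)}\}\quad(z>0).$$
The last minimum is at most $c/2$ for $z\ge C_0c_0\sqrt\Lambda$ when $C_0$ is large. ∎

Define
$$w(s)=\frac{s^2}{\sigma^2\Lambda}\log\Big(e+\frac\Lambda s\Big).$$
The ratio $w(s)/s$ is increasing, and $w(2s)\le4w(s)$. Call $m$ *interior* if $\min(m-1,N-1-m)\ge hN/8$.

**3.2. Lemma.** *Let $\theta$ and $\theta+s$, $s\ge1$, be integers in $[hN/3,\,N-hN/3]$. Then*

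$$c\,w(\min(s,\Lambda))\le H^2(p_\theta,p_{\theta+s})\le C\,w(s).\tag{3.2}$$

*Moreover, $p_\theta(m)\le C/\Lambda$ for all interior $m$.*

*Proof.* Let $m=\theta-j$ with $j\ge0$. Put $M=N-1-\theta$ and $B_j=\{V_1>0,\dots,V_j>0\}$. Splitting the line at $m$ and at $\theta$, we get

$$p_\theta(m)=u_{m-1}(0)\,E[u_M(V_j);B_j],\qquad p_{\theta+1}(m)=u_{m-1}(0)\,E[u_M(V_j-1/\sigma);B_j].\tag{3.3}$$

The case $m>\theta$ is obtained by reversing the line and replacing $Y$ by $1-Y$. In particular $p_\theta(m)$ decreases as $\theta$ moves away from $m$. For interior $m$ it follows that
$$p_\theta(m)\le p_m(m)=u_{m-1}(0)\,u_{N-1-m}(0)\le C/\Lambda .$$

By Lemma 3.1, the two expectations in (3.3) differ by at most $CP(B_j)/(\sigma\sqrt\Lambda)$. Put $l=\min(j,\lfloor\Lambda\rfloor)$. By Harris's inequality, the event $V_j-V_{j-l}\ge\sqrt l$ has probability at least $c$ given $B_j$, and together with $B_j$ it implies $V_j\ge\sqrt l$. So the first expectation is at least $cP(B_j)(1+\sqrt l)/\sqrt\Lambda$. Thus

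$$0\le p_\theta(m)-p_{\theta+1}(m)\le\frac{C\,p_\theta(m)}{\sigma\sqrt{\min(j+1,\Lambda)}}.\tag{3.4}$$

Next let $1\le j\le2\Lambda$. For the walk without drift, optional stopping and the overshoot bound give $E[V_j;B_j]\le1$. For that walk the event $B_j\cap\{V_j\le4\sqrt j\}$ therefore has probability at least $1/(4\sqrt j)$. On this event the likelihood ratio $\exp\{-V_j/(2\sigma)-j/(8\sigma^2)\}$ of the walk with drift is at least $c$. Hence (3.3) and Lemma 3.1 give

$$p_\theta(m)-p_{\theta+1}(m)\ge\frac{c}{\sigma\Lambda\sqrt{j+1}},\qquad0\le j\le2\Lambda,\quad m\text{ interior},\tag{3.5}$$

the case $j=0$ being immediate.

Put $\Lambda_0=h\Lambda/8$ and $\bar s=\min(s,\lfloor\Lambda\rfloor)$. The points $m=\theta-j$, $0\le j\le\Lambda_0$, are interior. For them, (3.5) and monotonicity give $p_\theta(m)-p_{\theta+s}(m)\ge c\bar s/(\sigma\Lambda\sqrt{j+\bar s})$. Since $p_\theta(m)\le C/\Lambda$,
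$$H^2(p_\theta,p_{\theta+s})\ge\frac{c\bar s^2}{\sigma^2\Lambda}\sum_{0\le j\le\Lambda_0}\frac1{j+\bar s}\ge c\,w(\bar s).$$

For the upper bound let $\theta\le v<\theta+s$. By (3.4) and its mirror image, for every $m$,
$$\big|\sqrt{p_v(m)}-\sqrt{p_{v+1}(m)}\big|\le\frac C{\sigma\sqrt\Lambda}\left[\frac{\mathbf 1\{|m-v|\le\Lambda_0\}}{\sqrt{|m-v|+1}}+\sqrt{p_v(m)+p_{v+1}(m)}\right].$$
Sum over $v$. The first terms in the brackets add up to at most $Cs(|m-\theta|+s)^{-1/2}$, and to zero if $|m-\theta|>\Lambda_0+s$. As a function of $m$, this sum has squared $\ell_2$-norm at most $Cs^2\log(e+\Lambda/s)$. The sum of the second terms has norm at most $\sqrt2\,s$. ∎

The modified procedure of KT, for even $N$, computes the MLE from either the odd or the even pixels, chosen by a fair coin. The estimated height is a design point of the other parity. The procedure keeps this height and the observation at that point. We call these two numbers the *KT pair* of the line.

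**3.3. Theorem.** *Let $b_\sigma=1+\log\min(\sigma^2,n/\sigma^2)$, and let $\psi^*$ be the value of $\psi_1$ at $b=b_\sigma$. Uniformly in $1\le\sigma\le N$, the minimax risk over all estimators based on $y_1^*,\dots,y_N^*$ is of order $\psi^*$. For even $N$, every estimator based on the KT pairs has maximal risk at least $c\psi^*$.*

KT state that the $y_i^*$ alone cannot give a rate better than $n^{-3\gamma/(4\gamma+2)}$. The regression lower bound they invoke needs a regular error density, whereas the density in their Lemma 3.2 has jumps. By Theorem 3.3, the statement fails for bounded $\sigma$ if an arbitrary second step is allowed. Their exponent does appear for faint edges:
$$\psi^*\asymp\Big(\frac{\sigma^4}{\log n}\Big)^{\frac{\gamma}{2\gamma+1}}n^{-\frac{3\gamma}{4\gamma+2}}\qquad\text{if}\quad N^{\frac{\gamma-1}{2\gamma}}\sqrt{\log N}\le\sigma^2\le N .$$

## 4. Linewise Procedure with $b$ Bits

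Moving the change-point by one pixel changes the law of a line by order $\sigma^{-2}$ in $H^2$. One bit can retain this amount at any given position. The next lemma shows that $b$ bits can do so at only about $b$ positions out of $\sigma^2$.

The reduction to a maximum of $2^b$ sub-Gaussian variables follows the idea of Han, Özgür and Weissman (2018) and Barnes, Han and Özgür (2020). The conclusion resembles the hide-and-seek bound of Shamir (2014). The new feature is that each term of the sum is taken under a different law.

**4.1. Lemma.** *Let $\Phi$ be a function of one line with at most $2^b$ values, $b\ge1$, and let $P_\theta^\Phi$ be its law when the change-point is $\theta$. If $0\le a<a+\ell\le N$ and $\ell\le3\sigma^2$, then*
$$\sum_{\theta=a}^{a+\ell-1}H^2(P_\theta^\Phi,P_{\theta+1}^\Phi)\le Cb/\sigma^2 .$$

*Proof.* Work under the change-point $a$. Write $Y_{a+j}=\sigma(W_j-W_{j-1})$ with a Brownian motion $W$, and put $\mathcal L_s=\exp\{W_s/\sigma-s/(2\sigma^2)\}$. Then $P_{a+j}^\Phi(m)=E[\mathcal L_j;\Phi=m]$. Let $\mathcal L^*$ and $\mathcal L_*$ be the maximum and the minimum of $\mathcal L$ on $[0,\ell]$. Since $\ell\le3\sigma^2$, each moment of $\mathcal L^*$ and of $1/\mathcal L_*$ is bounded by an absolute constant.

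For each message $m$ of positive probability, let $d(m)\in\mathbb R^\ell$ have coordinates $P_{a+j}^\Phi(m)-P_{a+j-1}^\Phi(m)$. Write $d(m)=|d(m)|v(m)$ with a unit vector $v(m)$. Then $|d(m)|=\sigma^{-1}E[Z_m;\Phi=m]$, where
$$Z_m=\sigma\sum_{j=1}^\ell v_j(m)(\mathcal L_j-\mathcal L_{j-1})=\int_0^\ell v_{\lceil s\rceil}(m)\,\mathcal L_s\,dW_s .$$
By the Cauchy–Schwarz inequality, the sum in the lemma is at most

$$\sum_m\frac{|d(m)|^2}{E[\mathcal L_*;\Phi=m]}\le\frac1{\sigma^2}\sum_mE\Big[\frac{Z_m^2}{\mathcal L_*};\Phi=m\Big]\le\frac1{\sigma^2}E\,\frac{\max_mZ_m^2}{\mathcal L_*}.\tag{4.1}$$

The quadratic variation $\langle Z_m\rangle$ is at most $(\mathcal L^*)^2$, and $\mathcal L^*\ge1$. The exponential supermartingale therefore gives, for $x>0$,
$$P\big(|Z_m|>x(\mathcal L^*)^2\big)\le P\big(|Z_m|>x/2+x\langle Z_m\rangle/2\big)\le2e^{-x^2/2}.$$
Hence $E\max_m\big(Z_m/(\mathcal L^*)^2\big)^4\le Cb^2$. Since $E[(\mathcal L^*)^8/\mathcal L_*^2]\le C$, another application of the Cauchy–Schwarz inequality bounds (4.1) by $Cb/\sigma^2$. ∎

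We now describe a procedure which meets this bound. Pass $j$ reads the lines $i\equiv j\pmod r$ and produces an estimator $\hat g_j$, starting from $\hat g_0=1/2$. Use the notation of Section 2 with $\psi=\psi_{j-1}$ and $\varepsilon=\psi_j$, and put $C_1=L+k+1$. If $\varepsilon>h/(2C_1)$, set $\hat g_j=1/2$. Otherwise the pass has two steps. We call it *blind* if $j=1$ and $\sigma^2\le N$, and *guided* in all other cases.

The first step forms the message of a line. Extend the line to all integer indices by simulated pixels with noise level $\sigma$, of mean one below and mean zero above. Add and subtract a further independent noise of level $\sigma$. This gives two independent copies $Y',Y''$ of the line, with variance $2\sigma^2$.

Divide the integers into consecutively numbered *cells* of $t$ pixels. The *sign* of a cell is the sign of $\sum(Y''_l-1/2)$ over it. Choose a centre $\tilde\theta$ and a radius $R$ as follows.

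- In a guided pass, $\tilde\theta=\theta(\hat g_{j-1}(x_i))$ and $R=2^S\lceil N\psi/t\rceil$, where $S$ is random with $P(S=s)=2^{-s}$, $s\ge1$.
- In a blind pass, let $\ell=\lceil\sigma^2\rceil$. Then $\tilde\theta$ maximizes $\sum_{1\le l\le v}(Y'_l-1/2)$ over the multiples $v$ of $\ell$ in $[0,N]$, and $R=\lceil3A\ell/t\rceil$. The absolute constant $A$ is fixed in (5.3) below.

The *window* consists of the $2R+1$ cells centred at the cell of $\tilde\theta$. Draw a uniformly random set $\mathcal A$ of $\min(b,2R+1)$ residues modulo $2R+1$. For each residue in $\mathcal A$, in increasing order, send the sign of the window cell with that residue. In a blind pass, do this only if a fair coin shows heads. Otherwise send the single bit $\chi(\tilde\theta)$, where the $\chi(v)$ are independent random signs.

Thus the centre of a blind pass is never transmitted. Periodic queries serve a similar purpose in mean estimation (Cai and Wei (2024), Miao (2026)).

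All random choices are independent between lines. The *record* of a line consists of its message, its shift, and those of $S,\mathcal A,\chi$ and the coin that the pass uses. It does not include the simulated noise. Let $Q_{i,y}$ be the law of the record when $g(x_i)=y$, given the earlier passes, and let $q_{i,y}$ be its density with respect to a measure not depending on $y$.

The second step fits polynomials by pairwise tests, in the manner of Birgé (2006). Divide $[0,1]$ into dyadic *slices* $I$ of length $\delta\in(\varepsilon^{1/\gamma}/2,\varepsilon^{1/\gamma}]$. Write $x_I$ for the left end of $I$ and $\|\cdot\|_I$ for the supremum norm on $I$. Let $\mathcal F_I$ be the finite set of polynomials
$$\varepsilon\sum_{l=0}^km_l\big((x-x_I)/\delta\big)^l,\qquad m_l\in\mathbb Z,$$
with values in $[h/2,1-h/2]$ on $I$. It contains the rounded Taylor polynomial $f_0$ of $g$, for which $\|f_0-g\|_I\le C_1\varepsilon$.

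In a blind pass take $\mathcal F=\mathcal F_I$. In a guided pass take
$$\mathcal F=\{f\in\mathcal F_I:\|f-\hat g_{j-1}\|_I\le(C_1+1)D\psi\}.$$
Say that $f'$ *beats* $f$ if

$$\sum_i\frac{q_{i,f'(x_i)}-q_{i,f(x_i)}}{q_{i,f'(x_i)}+q_{i,f(x_i)}}\ge0.\tag{4.2}$$

The sum is over the lines of the pass in $I$, the densities are evaluated at the records, and $0/0=0$. Let $\hat f$ minimize
$$\Delta(f)=\max\{\|f'-f\|_I:\ f'\in\mathcal F\text{ beats }f\}$$
over $\mathcal F$. On $I$ set $\hat g_j=\hat f$, or $\hat g_j=\hat g_{j-1}$ if $\mathcal F$ is empty. The final estimator is the closure of the region under $\hat g_r$.

**4.2. Theorem.** *Fix $\gamma>1$, $L$, $h$ and $r\ge1$. For all large $N$, all $1\le\sigma\le N$ and all integers $b\ge1$,*
$$c\,\psi_r\le\mathcal R(\sigma,b,r)\le C\,\psi_r .$$
*The procedure above attains the upper bound. The minimax risk over all estimators based on the full data (2.1) is of order $\rho$.*

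**4.3. Corollary.** *Let $\beta=\gamma/(2\gamma+1)$, let $r$ be fixed, and let $\sigma\in[1,N]$ and $b\ge1$ vary with $N$. Then $\mathcal R(\sigma,b,r)=O(\rho)$ if and only if $b_r^*=O(b)$, where*
$$b_r^*=\Big[(\psi_0/\rho)^{\beta^{r-1}}\min(1,N\rho)\Big]^{(1-\beta)/(1-\beta^r)}.$$
*In particular,*
$$b_1^*=\begin{cases}\sigma^2,&1\le\sigma^2\le N^{1-1/\gamma},\\(\sigma^2N^{\gamma-1})^{1/(\gamma+1)},&N^{1-1/\gamma}\le\sigma^2\le N,\\(n/\sigma^2)^{\gamma/(\gamma+1)},&N\le\sigma^2\le n.\end{cases}$$
*If $\sigma^2=N^a$ with $0\le a<2$, then one bit per line attains the rate $\rho$ in some fixed number of passes if and only if $a<1-1/\gamma$.*

The cost of a single pass is thus largest at $\sigma^2=N$, where one line ceases to locate the edge. Also $b_1^*\ge\min(\sigma^2,n/\sigma^2)^{\gamma/(\gamma+1)}$. Hence $b_1^*/b_\sigma\to\infty$, and by (2.3) $\psi^*/\rho\to\infty$, whenever $\sigma\to\infty$ and $\sigma/N\to0$.

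For example, let $\gamma=2$ and $\sigma^2=N^{1/2}$. The full data give the rate $N^{-1}$, and the linewise MLEs give $N^{-4/5}(\log N)^{-2/5}$. One bit per line gives $N^{-4/5}$ in one pass and $N^{-23/25}$ in two. To reach $N^{-1}$ one needs order $N^{1/2}$ bits per line in one pass and order $N^{1/7}$ in two.

## 5. Proofs

In the three lemmas below, $\rho\le\psi\le\psi_0$ and $\varepsilon=F(\psi)$.

**5.1. Lemma.** *Let $\varepsilon\le h/(2C_1)$, and apply the second step on a slice $I$ to any independent records with laws $Q_{i,g(x_i)}$. Suppose that for some $K\ge1$ and all $y,y'\in[h/2,1-h/2]$,*

$$H^2(Q_{i,y},Q_{i,y'})\le\frac{C|y-y'|}{\lambda\varepsilon}\qquad\text{if }|y-y'|\le\varepsilon,\tag{5.1}$$

$$H^2(Q_{i,y},Q_{i,y'})\ge\frac{c\min(|y-y'|,\psi)}{K^2\lambda\varepsilon}\qquad\text{if }|y-y'|\ge8\varepsilon,\ \ |y-g(x_i)|\le C_1\varepsilon.\tag{5.2}$$

*If $\mathcal F\subset\mathcal F_I$ contains $f_0$ and has diameter at most $CD^\alpha\varepsilon$, then for every $p\ge1$*
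$$E\|\hat f-g\|_I^p\le C_p\,K^{2\alpha(p+k+1)}\varepsilon^p .$$

*Proof.* The robustness of tests such as (4.2) is known (Baraud (2011), Suresh (2021)), and we recall the short argument. For densities $q,q'$ put $\phi=(q'-q)/(q'+q)$ and $\tau=\int(q'-q)^2/(q'+q)\ge H^2(q,q')$. Then $|\phi|\le1$, $\int\phi q=-\tau/2$ and $\int\phi^2q\le\tau$.

Let the true density $q_0$ be at Hellinger distance $H_0$ from $q$. Expanding $q_0=(\sqrt q+(\sqrt{q_0}-\sqrt q))^2$, we get
$$E\phi\le-\tau/2+2\sqrt\tau H_0+H_0^2\le-\tau/4+5H_0^2,\qquad E\phi^2\le2\tau+2H_0^2 .$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $Ee^{\phi/16}\le\exp(-\tau/128+H_0^2)$.

Apply this with $q=q_{i,f_0(x_i)}$ and $q'=q_{i,f(x_i)}$, where $\|f-f_0\|_I=v\varepsilon$ and $v\ge16$. By (5.1) and the triangle inequality, the values $H_0^2$ sum to at most $C$ over the slice. By Markov's inequality for polynomials, $|f-f_0|\ge v\varepsilon/2$ on a subinterval of length $\delta/(4k^2)$. This subinterval contains at least $c\lambda$ lines of the pass. So (5.2) and $v\le CD^\alpha$ give
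$$P(f\text{ beats }f_0)\le C\exp\{-c\min(v,D)/K^2\}\le C\exp\{-cv^{1/\alpha}/K^2\}.$$

One of $\hat f,f_0$ beats the other, and $\Delta(\hat f)\le\Delta(f_0)$. Hence $\|\hat f-f_0\|_I\le\Delta(f_0)$. At most $Cv^{k+1}$ members of $\mathcal F_I$ lie within $v\varepsilon$ of $f_0$. Grouping the values of $v$ dyadically, we obtain
$$E\big(\Delta(f_0)/\varepsilon\big)^p\le16^p+C_p\sum_{s\ge4}2^{s(p+k+1)}\exp\{-c2^{s/\alpha}/K^2\}\le C_pK^{2\alpha(p+k+1)}.\qquad∎$$

**5.2. Lemma.** *The records of Section 4 satisfy (5.1) and (5.2), with $K=1$ in a blind pass and $K=1+\|\hat g_{j-1}-g\|_I/\psi$ in a guided pass.*

*Proof.* Write $\theta=\theta(y)$, $\theta'=\theta(y')$ and $s=|\theta-\theta'|$. By (2.3),
$$1/(\lambda\varepsilon)=\kappa N/\sigma^2,\qquad\kappa\asymp\min\{1,bt/(N\psi)\}.$$

Let $|y-y'|\le\varepsilon$, so that $s\le t$. Given the rest of the record, the message is a function of the pixels of $Y''$ in the cells with residue in $\mathcal A$ and, in a blind pass, of the sums of $Y'$ over consecutive blocks of length $\ell$. Each cell has its residue in $\mathcal A$ with probability at most $C\kappa$. So the mean Kullback divergence of the first collection is at most $C\kappa s/\sigma^2$. That of the second is at most $s^2/(4\sigma^2\ell)\le C\kappa s/\sigma^2$, since $t/\ell\le C\kappa$ in a blind pass. Averaging over the shift by (2.5) gives (5.1).

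Now let $|y-y'|\ge8\varepsilon$. Let $y''$ be the point between $y$ and $y'$ at distance $\min(|y-y'|,8\psi)$ from $y$. Let $\mathcal C$ be the set of cells all of whose pixels have different means under $y$ and $y''$. By (2.5), $t|\mathcal C|\le9\sigma^2$. Moreover,
$$E\,t|\mathcal C|\ge N|y-y''|/2 .$$
This is clear for $t=1$. For $t>1$ we have $N\varepsilon>1$, and rounding and incomplete cells account for at most $3N\varepsilon$ pixels.

The sign of a cell in $\mathcal C$ has mean $\mu$ under one of $y,y'$ and $-\mu$ under the other, where $\mu\asymp\sqrt t/\sigma$. The sign of any cell has mean in $[-\mu,\mu]$. Note that $|\mathcal C|\mu^2\le C$. To prove (5.2), it suffices to show that, given the shift,
$$H^2\ge cK^{-2}\kappa|\mathcal C|\mu^2 .$$

Consider a guided pass. The pixels of $\mathcal C$ lie within $(K+C_1+8)N\psi+1$ of $\tilde\theta$. So the window contains $\mathcal C$ once $2^S\ge CK$. The least such value of $S$ has probability at least $c/K$. Given this value, each residue belongs to $\mathcal A$ with probability at least $c\kappa/K$. Fix $\mathcal A$, and let $T$ be the sum of the $\nu$ transmitted signs whose residues are those of cells in $\mathcal C$. The two means of $T$ differ by $2\nu\mu$, and its second moments are at most $\nu+\nu^2\mu^2\le C\nu$. By (2.6), the conditional value of $H^2$ is at least $c\nu\mu^2$. Averaging gives the claim.

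Consider a blind pass. Let $v_0$ be the largest multiple of $\ell$ not exceeding $\theta$. The criterion at $v_0\pm a\ell$, minus its value at $v_0$, is Gaussian with mean at most $-(a-2)\ell/2$ and variance $2a\ell\sigma^2$. For $a\ge2$ it is nonnegative with probability at most $\exp\{-(a-2)^2/(16a)\}$. Hence there is an absolute constant $A$ such that, for every change-point,

$$P_\theta(|\tilde\theta-\theta|\le A\ell)\ge0.9.\tag{5.3}$$

Suppose that $s\le2A\ell$. Then the cells of $\mathcal C$ have distinct residues, and under either law the window contains $\mathcal C$ with probability at least $0.9$. The window is independent of $Y''$. When the coin shows heads, the two means of the same statistic $T$ therefore differ by at least $1.6\,\nu\mu$, and its second moments are again at most $C\nu$. Each residue belongs to $\mathcal A$ with probability at least $c\kappa$, so the claim follows as before.

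Suppose that $s>2A\ell$. The event in (5.3) involves at most $2A+1$ values of $\tilde\theta$, and its probability under $\theta'$ is at most $0.1$. Averaged over $\chi$, the squared difference of the two means of $\chi(\tilde\theta)$ equals
$$\sum_v\big(P_\theta(\tilde\theta=v)-P_{\theta'}(\tilde\theta=v)\big)^2\ge\frac{0.64}{2A+1}.$$
By (2.6), $H^2\ge c$. This proves the claim, since $\kappa|\mathcal C|\mu^2\le C$. ∎

**5.3. Lemma.** *Let $\Phi$ be a random $b$-bit map, which may depend on the shift $\eta$. Let $y$ be independent of $(\eta,\Phi)$ and uniform on an interval of length $a\psi$, $0<a\le1$. Let $0\le e\le\varepsilon$ be fixed, with $y$ and $y+e$ in $(h,1-h)$. Then*
$$E\,H^2\big(P^\Phi_{\theta(y)},P^\Phi_{\theta(y+e)}\big)\le\frac{Ce}{a\lambda\varepsilon}.$$

*Proof.* Fix $\eta$ and $\Phi$. The two change-points differ by at most $t$, so
$$H^2\big(P^\Phi_{\theta(y)},P^\Phi_{\theta(y+e)}\big)\le t\sum_v\mathbf 1\{\theta(y)\le v<\theta(y+e)\}\,H^2(P_v^\Phi,P_{v+1}^\Phi).$$
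Each indicator has mean at most $e/(a\psi)$. At most $3\sigma^2$ consecutive values of $v$ can contribute. By Lemma 4.1, the expectation is at most $Ctbe/(a\psi\sigma^2)$.

On the other hand, the Kullback divergence of the whole line and (2.5) bound the expectation by $Ne/(2\sigma^2)$. The smaller of the two bounds is at most $C\kappa Ne/(a\sigma^2)$. Now apply (2.3). ∎

**Proof of Theorem 4.2.** *Upper bound.* We show by induction on $j$ that
$$E\|\hat g_j-g\|_I^p\le C_p\psi_j^p$$
for all $p\ge1$ and all slices of pass $j$. This is trivial if $\psi_j>h/(2C_1)$. For a blind pass it follows from Lemmas 5.1 and 5.2 and from (2.4).

In a guided pass, condition on the earlier records. The slices are nested, so the variable $K$ of Lemma 5.2 has bounded moments of every order by the induction hypothesis. For $j=1$ we simply have $K\le2$, since then $\psi_0=1$. If $K\le D$, then $f_0\in\mathcal F$, the diameter of $\mathcal F$ is at most $CD^2\varepsilon$, and Lemma 5.1 applies. If $K>D$, then by construction
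$$\|\hat g_j-g\|_I\le K\psi+(C_1+1)D\psi\le CK^2\varepsilon .$$
This completes the induction. Summing over slices with $j=r$ and $p=1$ gives the upper bound.

*Lower bound.* We use a prior with one scale for each pass. Let $\delta_j$ be $4^{-j}$ times the largest power of two not exceeding $\psi_j^{1/\gamma}$, so that $\delta_{j+1}\le\delta_j/4$. The intervals of level 1 are the dyadic intervals of length $\delta_1$. The intervals of level $j+1$ are the dyadic intervals of length $\delta_{j+1}$ contained in the middle half of an interval of level $j$. Those of level $r$ have total length $2^{1-r}$.

Take a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Let $\varphi_I$ be its copy rescaled to $I$. Put
$$g=\frac12+a\psi_0z_0+\sum_{j=1}^ra^{j+1}\psi_j\sum_{I\text{ of level }j}z_I\varphi_I,$$
where all coefficients $z$ are independent and uniform on $[0,1]$. If $a\le1/2$ is a small enough constant, then $g\in\Sigma$.

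Fix a chain $I_1\supset\dots\supset I_r$ of intervals of levels $1,\dots,r$, with coefficients $z_1,\dots,z_r$. Freeze all coefficients other than $z_0,\dots,z_r$. For $0\le l\le r+1$, let $g^{[l]}$ be the edge obtained by setting $z_l,\dots,z_r$ to zero, so that $g^{[r+1]}=g$. Let $\Pi_j^l$ be the law of the transcript after $j$ passes under $g^{[l]}$. Define
$$d_j=\max_{l\ge j}E\,\mathrm{TV}(\Pi_j^l,\Pi_j^j),$$
where the expectation is over $z_0,\dots,z_r$. Clearly $d_0=0$. We claim that

$$d_j\le2d_{j-1}+C\sqrt a,\qquad1\le j\le r,\tag{5.4}$$

with $C$ independent of $a$.

To compare $\Pi_j^l$ and $\Pi_j^j$, replace in both the law of the first $j-1$ passes by $\Pi_{j-1}^{j-1}$. This changes the mean total variation by at most $2d_{j-1}$. After the replacement the earlier transcript, including the shifts, is independent of $z_{j-1},\dots,z_r$. So are the maps chosen for pass $j$. Given that transcript, the messages of pass $j$ are independent, because their lines have not been read before. A line not read in this pass is regarded as sending a constant.

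The edges $g^{[l]}$ and $g^{[j]}$ differ only on $I_j$, which contains at most $2\lambda$ lines, $\lambda=N\psi_j^{1/\gamma}$. On each such line their difference lies in $[0,2a^{j+1}\psi_j]$ and does not depend on $z_{j-1}$. The function multiplying $z_{j-1}$ equals $a^j\psi_{j-1}$ throughout $I_j$. So, given the other coefficients, $g^{[j]}(x_i)$ is uniform on an interval of that length. Lemma 5.3, with $a^j$ in place of $a$, bounds the mean value of $H^2$ on each line by $Ca/\lambda$. The mean total variation between the two laws of pass $j$ is thus at most $C\sqrt a$. This proves (5.4).

Choose $a$ so small that $d_r\le1/8$. The law $\Pi_r^r$ does not depend on $z_r$. Hence every function $\hat z\in[0,1]$ of the transcript and of $z_0,\dots,z_{r-1}$ satisfies
$$E|\hat z-z_r|\ge1/4-d_r\ge1/8 .$$
The area of $G$ above $I_r$ is an affine function of $z_r$ with slope at least $c\psi_r\delta_r$. Equate it to the area of $\hat G$ above $I_r$, solve for $z_r$, and truncate to $[0,1]$. This defines such a $\hat z$. It follows that the expected area of $G\triangle\hat G$ above $I_r$ is at least $c\psi_r\delta_r$. Summing over the intervals of level $r$ gives $\mathcal R(\sigma,b,r)\ge c\psi_r$.

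For the full data, use this argument with $r=1$ and $\psi_1$ replaced by $\rho$, keeping only the Kullback bound in Lemma 5.3. This gives the lower bound $c\rho$. The matching upper bound holds because $\psi_1=\rho$ for large $b$. ∎

**Proof of Corollary 4.3.** Put $\bar\rho=\max(\rho,1/N)$ and $F_0(\psi)=\rho\,(\psi/(b\rho))^\beta$. By (2.3), $\psi_r=O(\rho)$ if and only if $\psi_{r-1}=O(b\bar\rho)$. Also by (2.3), $\max(F(\psi),\bar\rho)=\max(F_0(\psi),\bar\rho)$. Since $F_0$ is increasing and $F_0(\bar\rho)\le\bar\rho$, induction gives
$$\max(\psi_{r-1},\bar\rho)=\max\Big\{\rho\,(\psi_0/\rho)^{\beta^{r-1}}b^{-(\beta+\dots+\beta^{r-1})},\ \bar\rho\Big\}.$$
This is $O(b\bar\rho)$ exactly when $b_r^*=O(b)$.

If $\sigma^2=N^a$ with $0\le a<2$, then $\psi_0/\rho$ is a positive power of $N$. The factor $\min(1,N\rho)$ is a negative power of $N$ for $a<1-1/\gamma$ and equals one otherwise. So $b_r^*$ is bounded for some $r$ exactly when $a<1-1/\gamma$. ∎

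**Proof of Theorem 3.3.** Take $r=1$, $b=b_\sigma$, $\psi=\psi_0$ and $\varepsilon=\psi^*$. We first check that $\log(e+\Lambda/t)\asymp b_\sigma$. There are three cases.

- If $\sigma^2\le N$ and $t=1$, this is immediate.
- If $\sigma^2\le N$ and $t>1$, then $\Lambda/t\asymp D$ and $N^{2/\alpha}\le D\le\sigma^2\le N$ by (2.4). Both sides are of order $\log N$.
- If $\sigma^2>N$, then $\Lambda/t\asymp1/\varepsilon$, and $\varepsilon$ lies between $(\sigma^2/n)^{\gamma/(\gamma+1)}$ and $(\sigma^2/n)^{\gamma/(2\gamma+1)}$.

Since $t\le2\Lambda$, it follows that $\kappa\asymp(t/\Lambda)\log(e+\Lambda/t)$. By (2.3),

$$\frac1{\lambda\varepsilon}\asymp\frac{N\,w(t)}t.\tag{5.5}$$

Let $Q_{i,y}$ now be the law of $y_i^*$, or equivalently of $(\eta_i,\hat\theta_i)$. Put $s=|\theta(y)-\theta(y')|$. If $|y-y'|\le\varepsilon$, then $s\le t$, and Lemma 3.2 bounds $H^2$, given the shift, by $Cs\,w(t)/t$. With (2.5) and (5.5) this gives (5.1).

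If $|y-y'|\ge8\varepsilon$, then $s=0$ or $s\ge t$. So Lemma 3.2 bounds $H^2$, given the shift, from below by $c\min(s,\Lambda)\,w(t)/t$. By (2.5), $E\min(s,\Lambda)\ge\frac N2\min(|y-y'|,\psi_0)$. This gives (5.2) with $K=1$.

By (2.4), Lemma 5.1 applies with $\mathcal F=\mathcal F_I$ and proves the upper bound. If $\varepsilon>h/(2C_1)$, the constant $1/2$ serves as the estimator instead. The lower bound is proved as in Theorem 4.2 with $r=1$, using (5.1) in place of Lemma 5.3.

For the KT pairs it remains to verify (5.1). Adjoin the shift and the coin to the pair, and condition on them. The chosen subsample is a line of $N/2$ pixels whose two change-points differ by at most $s$. By Lemma 3.2, the two laws of its MLE satisfy $H^2\le Cw(s)$.

Given this MLE, the extra observation has the same law under $y$ and $y'$ unless it is one of the $s$ pixels whose means differ. By the last assertion of Lemma 3.2, this happens with probability at most $Cs/\Lambda$, and then the divergence is $1/(2\sigma^2)$. The triangle inequality now gives, for the pair and for $s\ge1$,
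$$H^2\le Cw(s)+\frac{Cs}{\sigma^2\Lambda}\le Cw(s).$$
Hence (5.1) holds as before, and the lower bound follows. ∎
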